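# ADAPTIVE ESTIMATION WITHOUT AN INITIAL ESTIMATE

Claude

*Autonomous unpublished manuscript*

Adaptive estimates of location and regression are usually obtained by one step from a $\sqrt n$-consistent initial estimate, in part because a likelihood built on an estimated error density is expected to have false local maxima. We give general conditions under which it has none. Suppose that the error density has finite Fisher information, that the covariates are sub-Gaussian of dimension $p=o(n/\log^3n)$, and that either the error density is unimodal or the covariates are normal. Then, with probability tending to one, a suitably trimmed and standardized kernel likelihood has exactly one stationary point in $R^p$, and this point is an efficient estimate. This holds simultaneously over an explicit range of bandwidths, so any empirical selection rule with values in that range may be used. No moments of the errors are needed. The result covers the symmetric unimodal location model, and it can fail for bimodal errors. The proof rests on the following inequality: if $e$ has a unimodal density and $W$ is any independent random variable, then the density of $e+tW$ decreases in the majorization order as $t\ge0$ increases.

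*Key words and phrases.* Adaptation, efficient estimation, multiple roots, minimum entropy, majorization, unimodality, bandwidth selection.

## 1. Introduction

Stein (1956) observed that some parameters can be estimated asymptotically as well without knowledge of the error density as with it. There are two standard examples.

MODEL I (Symmetric location model).
$$Y_i=\theta+e_i,$$
where the $e_i$ are iid with an unknown density $f$ symmetric about zero.

MODEL II (General linear model).
$$Y_i=\alpha+X_i^t\beta+e_i,$$
where the $X_i$ are iid in $R^p$ with mean $\mu$ and nonsingular covariance $\Sigma$. The $e_i$ are iid with an unknown density $f$ and are independent of the $X_i$.

Stone (1975) and Bickel (1982) constructed adaptive estimates for these models. One starts from a $\sqrt n$-consistent estimate, estimates the score $\phi=f'/f$ from its residuals, and takes one scoring step. Hsieh and Manski (1987) and Faraway (1992) chose the smoothing parameter from the data. Jin (1992) proved adaptiveness for one such rule, assuming a twice differentiable score and conditions on the tails and on the bias.

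The simulations in Jin (1992), Tables 3 and 4, show something that this local theory does not address. The step with the estimated score was much less sensitive to the initial estimate than the step with the true score. When the step was iterated, the root mean squared errors from two different initial estimates agreed to within 0.001. This suggests that the initial estimate may be unnecessary.

If the score is estimated afresh from the current residuals, the population version of the step is a gradient step for the entropy of the residuals. Minimum entropy and kernel likelihood estimates have been studied by Wolsztynski, Thierry and Pronzato (2005), Zeng and Lin (2007) and Yao and Zhao (2013), among others. Their results concern a global or a suitably chosen local optimum of a nonconvex function. Feng, Kao, Xu and Samworth (2024) name the possibility of multiple optima as a reason for the prevalence of one-step estimates. They avoid it by learning a convex loss, which gives up full efficiency unless $f$ is log-concave. Mei, Bai and Montanari (2018) prove uniqueness of the stationary point for certain nonconvex losses, but the loss is fixed in advance.

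Two questions remain. Can a fully efficient estimated likelihood be maximized from an arbitrary starting value? Is its maximizer still efficient when the smoothing parameter is selected from the data in an arbitrary way?

We answer both affirmatively for unimodal errors with sub-Gaussian covariates, and for errors of any shape with normal covariates. The only other condition on $f$ is finite Fisher information, and the bandwidth must lie in a stated range. The estimated likelihood then has a single stationary point. It can therefore behave better than the true likelihood: for a Cauchy sample, the number of false local maxima of the true likelihood is asymptotically Poisson with mean $1/\pi$ [Reeds (1985)].

The key is Theorem 1. It says that the density of $e+tW$ flattens as $t$ grows whenever $e$ is unimodal. Several special cases and relatives are known.

- For the entropy, the statement follows from data processing if $e$ is self-decomposable, and from the monotonicity theorem of Efron (1965) if $e$ is log-concave. The uniform case appears in Varjú (2019).
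- Chen and Geman (2008) show that a mixture of symmetric unimodal densities has least entropy when the centers coincide.
- Aishwarya, Alam, Li, Myroshnychenko and Zatarain-Vera (2023) connect inequalities of this kind with the Kneser–Poulsen problem, and Aishwarya and Li (2024) prove them for normal noise.

Our proof writes a derivative as a sum over pairs of intervals, in the manner of the formula of Csikós (1998) for unions of balls. We are not aware of an earlier result for general unimodal noise.

The estimates are defined in Section 2 and the main theorems are stated in Section 5. The proofs occupy Sections 6 to 10.

## 2. Basic setup

We describe Model II first.

2.1. *The estimated likelihood.* Let $r_i=Y_i-X_i^tb$ be the residuals at $b\in R^p$, and let $k_h$ be the $N(0,h^2)$ density. For a bandwidth $h>0$ and a trimming level $\varepsilon>0$, put
$$\hat f(y)=\frac1n\sum_{i=1}^nk_h(y-r_i),\qquad \Phi_\varepsilon(x)=\int_0^x\log(v+\varepsilon)\,dv,$$
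$$L(b;h,\varepsilon)=\int\Phi_\varepsilon(\hat f)\,dy.$$
For $\varepsilon=0$ this would be $\int\hat f\log\hat f-1$. The corresponding estimates of the score and of the information are
$$\hat\phi=k_h*\frac{\hat f'}{\hat f+\varepsilon},\qquad \hat I=\int\frac{\hat f'^2}{\hat f+\varepsilon}.$$
We have $n^{-1}\sum\hat\phi(r_i)=\int\hat f\hat f'/(\hat f+\varepsilon)=0$. Partial integration therefore gives
$$S(b;h,\varepsilon):=\nabla_bL=-\frac1n\sum_{i=1}^n(X_i-\bar X)\hat\phi(r_i).\tag{1}$$

2.2. *Standardization.* The smoothing parameters should be measured on the scale of the residuals. Fix $a\in(0,1)$, and let $s(b)$ be the solution $s$ of
$$R(b,s):=\frac1{n^2}\sum_{i,j}\exp\Big\{-\frac{(r_i-r_j)^2}{4s^2}\Big\}=1-a.\tag{2}$$
This scale needs no moments. For a relative bandwidth $\eta$ and constants $\varepsilon_n>0$ and $\lambda_n\ge0$, define
$$\ell_\eta(b)=L\big(b;\eta s(b),\varepsilon_n/s(b)\big)-\lambda_n\log s(b).\tag{3}$$
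Equivalently, one computes $L$ from the standardized residuals $r_i/s(b)$, with parameters $(\eta,\varepsilon_n)$, and subtracts $(1+\lambda_n)\log s(b)$. The constant $\lambda_n$ tends to zero. It may be taken equal to zero unless the bandwidth is very small.

In Model I we use the same definitions, with the $2n$ numbers $\pm(Y_i-b)$ as the residuals.

2.3. *Iteration.* Let $\hat\Sigma=n^{-1}\sum(X_i-\bar X)(X_i-\bar X)^t$. The kernel analogue of Jin's iterated spline estimate, with step size $\gamma$, is
$$b_{m+1}=b_m+\gamma\,\hat\Sigma^{-1}S(b_m;h_m,\epsilon_m)/\hat I(b_m;h_m,\epsilon_m).\tag{4}$$
The smoothing parameters $(h_m,\epsilon_m)$ may be selected anew at each step.

## 3. Relevant notation

The density $f$ is fixed. The dimension $p$, the law of $X$ and the parameters may depend on $n$. Write
$$|v|_\Sigma=(v^t\Sigma v)^{1/2},\qquad \delta=\beta-b,\qquad \sigma=\sigma(b)=1+|\delta|_\Sigma,\qquad I=\int\phi^2f,$$
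and let
$$\beta_n^*=\beta-\frac{\Sigma^{-1}}{nI}\sum_{i=1}^n(X_i-\mu)\phi(e_i).$$
An estimate $\hat\beta$ is *efficient* if $|\hat\beta-\beta_n^*|_\Sigma=o_P(\sqrt{p/n})$. For a fixed law of $X$, this implies $\sqrt n(\hat\beta-\beta)\to_LN(0,(I\Sigma)^{-1})$, so the estimate is adaptive.

Given sequences $\eta_n\le\bar\eta_n$ and a constant $K\ge1$, call $(h,\varepsilon)$ *admissible at $b$* if
$$\eta_n/K\le h/\sigma(b)\le K\bar\eta_n,\qquad \varepsilon_n/K\le\varepsilon\,\sigma(b)\le K\varepsilon_n.$$
Any pair that is admissible at a point with $|\delta|_\Sigma\le1$ belongs to
$$\mathscr H_n=[\eta_n/K,\,2K\bar\eta_n]\times[\varepsilon_n/(2K),\,K\varepsilon_n].$$

The abbreviation *w.h.p.* means on an event whose probability tends to one and which does not depend on $b$ or on the smoothing parameters. The letters $c$ and $C$ denote positive constants that depend only on $f$ and on the constants in the assumptions.

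## 4. Assumptions

We use the following conditions.

(A-1) $f$ is absolutely continuous and $I<\infty$.

(A-2) $E\exp\{u^t(X-\mu)\}\le\exp\{K^2|u|_\Sigma^2/2\}$ for all $u$. We let $\kappa$ be a constant such that $E\{u^t(X-\mu)\}^4\le\kappa|u|_\Sigma^4$.

(A-3) $\bar\eta_n\to0$, $\varepsilon_n\to0$ and
$$\Delta_n:=\frac{p\log^3n}{n\eta_n^3\varepsilon_n}\to0.$$

(A-4) Either $f$ is unimodal or $X$ is normal.

(A-5) $a<2/(\kappa+3)$, $\lambda_n\to0$ and $\Delta_n^{1/2}=o\big(\lambda_n+(\eta_n\varepsilon_n)^{2/3}\big)$.

(A-6) Whenever $|u|_\Sigma=1$, the variable $u^tX$ has a density of total variation at most $K$.

REMARKS. (i) Unimodal means nondecreasing to the left of some point and nonincreasing to its right. In Model II no symmetry is assumed.

(ii) The conditions on $\lambda_n$ always hold with $\lambda_n=\Delta_n^{1/4}$. Hence suitable sequences exist whenever $p=o(n/\log^3n)$. For fixed $p$ and $\varepsilon_n=1/\log n$, one may take $\eta_n=n^{-1/3}\log^2n$, with $\bar\eta_n\to0$ arbitrarily slowly. Up to logarithms, this is the whole range in which a kernel estimate of $f'$ is consistent. With $\lambda_n=0$ one may take $\eta_n=n^{-1/5}$.

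(iii) Condition (A-6) is used only in Theorem 4. It holds for every log-concave law of $X$. The other theorems allow discrete covariates.

(iv) Lemma 7 shows that $s(b)$ is comparable with $\sigma(b)$. Thus, if $K$ is large enough, then w.h.p. the pair $(\eta s(b),\varepsilon_n/s(b))$ is admissible at $b$ for all $b$ and all $\eta\in[\eta_n,\bar\eta_n]$. We take $K$ to be this large.

## 5. Main theorems

Let $W$ be a real random variable independent of $e$, and let $q_t$ be the density of $e+tW$. Say that $(f,W)$ *flattens* if $\int(q_t-z)_+\,dy$ is nonincreasing in $t\ge0$ for every $z>0$. This is monotonicity in the majorization order. It implies that $\int\Phi(q_t)$ is nonincreasing for every continuous convex $\Phi$ with $\Phi(0)=0$ for which the integrals exist.

Recall that $W$ is *self-decomposable* if, for each $t\in(0,1)$, the law of $W$ is the convolution of the law of $tW$ with some probability measure.

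THEOREM 1 (Flattening theorem). (i) *If $f$ is a unimodal density, then $(f,W)$ flattens for every $W$.*

(ii) *For a given $W$, the pair $(f,W)$ flattens for every density $f$ if and only if $W$ is self-decomposable.*

No condition of Section 4 is needed here. Taking $W=X^t\delta$, we see that for unimodal errors and any design, the entropy of the residuals is nondecreasing along every ray from $\beta$. Equivalently, the mutual information across a channel with additive unimodal noise is nondecreasing in the signal amplitude, for every input for which the entropies are finite.

The principal statistical result is the following.

THEOREM 2 (Uniqueness theorem). *In Model II, assume* (A-1)–(A-5). *Then w.h.p., for every $\eta\in[\eta_n,\bar\eta_n]$, the function $\ell_\eta$ has exactly one stationary point $\hat b_\eta$ in $R^p$. This point is the global maximizer, and*
$$\sup_{\eta_n\le\eta\le\bar\eta_n}|\hat b_\eta-\beta_n^*|_\Sigma=o_P(\sqrt{p/n}).$$
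*The same holds in Model I if $f$ is unimodal and* (A-1), (A-3) *and* (A-5) *hold with $p=\kappa=1$. In that case $\Sigma=1$, and $\beta_n^*$ is replaced by $\theta-(nI)^{-1}\sum\phi(e_i)$.*

In particular, $\hat b_{\hat\eta}$ is efficient for every empirical selection $\hat\eta\in[\eta_n,\bar\eta_n]$. No discretization or sample splitting is involved. Moreover, $\ell_\eta(b)\to-\infty$ as $|b|\to\infty$, since $s(b)\to\infty$. Hence any ascent algorithm whose limit points are stationary converges to $\hat b_\eta$ from every starting value.

The local part of the result requires no condition on the shape of $f$.

THEOREM 3. *Assume* (A-1)–(A-3). *There is $d\in(0,1]$ such that w.h.p., for every $(h,\varepsilon)\in\mathscr H_n$, the function $L(\cdot\,;h,\varepsilon)$ is strictly concave on $\{|\delta|_\Sigma\le d\}$ and has a stationary point $\hat\beta(h,\varepsilon)$ there. Furthermore,*
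$$\zeta_n:=\sup_{\mathscr H_n}|\hat\beta(h,\varepsilon)-\beta_n^*|_\Sigma=o_P(\sqrt{p/n}).$$

The last theorem shows that the iteration forgets its initial estimate.

THEOREM 4. *Assume* (A-1)–(A-4) *and* (A-6). *There is $c_0\in(0,1]$ such that the following hold w.h.p.*

(i) *If $(h,\varepsilon)$ is admissible at $b$ and $S(b;h,\varepsilon)=0$, then $b=\hat\beta(h,\varepsilon)$.*

(ii) *Let $b_0\in R^p$ and $\gamma\in(0,c_0]$ be arbitrary, and let each $(h_m,\epsilon_m)$ in* (4) *be admissible at $b_m$. Then*
$$|b_m-\beta_n^*|_\Sigma\le3\zeta_n+1/n\quad\text{for all }m\ge C\gamma^{-1}\big(|b_0-\beta|_\Sigma^2+\log n\big).$$

(iii) *If $X$ is normal, then a single admissible step with $\gamma=1$ from any $b_0$ gives*
$$|b_1-\beta|_\Sigma\le C\Delta_n^{1/2}\big(1+|b_0-\beta|_\Sigma\big).$$

EXAMPLE. Condition (A-4) cannot be dropped from Theorem 2. Let $X$ take the values 0 and 1 with equal probability. Let $f=\{f_0+f_0(\cdot-1)\}/2$, where $f_0$ has finite information and is supported in $[-0.1,0.1]$. We check at the end of Section 9 that, under the other assumptions of Theorem 2, $\ell_\eta$ w.h.p. has a local maximum with $1/2<\delta<3/2$. Multimodality has a similar effect in source separation; see Pham and Vrins (2005).

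## 6. Flattening of the residual density

The level sets of a unimodal density are nested intervals. This reduces Theorem 1(i) to a statement about finitely many moving intervals.

LEMMA 1. *Let $A_1,\dots,A_N$ be bounded intervals, any two of which are nested, and let $v_1,\dots,v_N$ be real. Let $N_t(y)$ be the number of $i$ with $y\in A_i+tv_i$. If $\Phi$ is convex and $\Phi(0)=0$, then $\int\Phi(N_t)\,dy$ is nonincreasing in $t\ge0$.*

PROOF. By continuity we may enlarge the intervals slightly, keeping them nested, so that their $2N$ endpoints are distinct. The endpoints of the intervals $J_i=A_i+tv_i=[x_i,y_i]$ are then distinct for all but finitely many $t$. The integral is continuous in $t$, so it suffices to consider its derivative at a value $t>0$ where they are distinct.

Let $G(m)=\Phi(m+1)-\Phi(m)$, which is nondecreasing. Let $n_i(x,y)$ be the number of intervals other than $J_i$ that contain $[x,y]$. Then
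$$\frac d{dt}\int\Phi(N_t)=\sum_iv_i\big\{G(n_i(y_i,y_i))-G(n_i(x_i,x_i))\big\}.\tag{5}$$

Write $i\prec j$ if $x_i<x_j<y_i<y_j$. This relation forces $v_i<v_j$. Indeed, if $A_i\subset A_j$ this follows from $x_i<x_j$, and if $A_j\subset A_i$ it follows from $y_i<y_j$. For $i\prec j$, let $m_{ij}$ be the number of intervals other than $J_i$ and $J_j$ that contain $J_i\cap J_j$, and put
$$c_{ij}=G(m_{ij}+1)-G(m_{ij})\ge0.$$

Now follow $n_i(x,y)$ along a path from $(x_i,x_i)$ to $(y_i,y_i)$. First increase $y$ from $x_i$ to $y_i$, with $x=x_i$. The count changes only when $y$ passes an endpoint $y_j$ with $j\prec i$, and there it falls from $m_{ji}+1$ to $m_{ji}$. Next increase $x$ from $x_i$ to $y_i$, with $y=y_i$. The count changes only when $x$ passes an endpoint $x_j$ with $i\prec j$, and there it rises from $m_{ij}$ to $m_{ij}+1$.

The expression in braces in (5) is therefore $\sum_{j:\,i\prec j}c_{ij}-\sum_{j:\,j\prec i}c_{ji}$. Hence
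$$\frac d{dt}\int\Phi(N_t)=-\sum_{i\prec j}(v_j-v_i)c_{ij}\le0.\qquad\square$$

PROOF OF THEOREM 1. (i) Since $f=\int_0^\infty1\{f>v\}\,dv$, the density $f$ is an $L_1$ limit of constant multiples of finite sums of indicators of nested intervals. The law of $W$ is a weak limit of uniform distributions on finite lists of points. For these approximations, $q_t$ is a constant multiple of a function $N_t$ as in Lemma 1, so $\int(q_t-z)_+$ is nonincreasing. For each $t$ the approximations converge to $q_t$ in $L_1$, and $q\mapsto\int(q-z)_+$ is Lipschitz on $L_1$. This proves (i).

(ii) If $W$ is self-decomposable and $0\le t<t'$, then $q_{t'}$ is the convolution of $q_t$ with a probability measure, and Jensen's inequality applies.

The converse uses an argument familiar from the comparison of location experiments. Let $\mu_t$ be the law of $tW$, and fix $t\in(0,1)$. Let $g$ be continuous with compact support and $|g|\le1$. Apply the hypothesis to the density proportional to $1_{[-A,A]}+g$, and let $A\to\infty$. Monotone convergence gives
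$$\int(g*\mu_1-z)_+\le\int(g*\mu_t-z)_+\quad\text{for all }z>0.$$
Using both $g$ and $-g$, we get $\|g*\mu_1\|_\infty\le\|g*\mu_t\|_\infty$. By homogeneity, the restriction $|g|\le1$ can be removed.

Thus $g*\mu_t\mapsto g*\mu_1(0)$ is a linear functional of norm at most one on a subspace of $C_0(R)$. By the Hahn–Banach and Riesz theorems, $\mu_1=\mu_t*\nu$ for a signed measure $\nu$ of norm at most one. Its total mass is one, so it is a probability measure. $\square$

## 7. Asymptotics of the kernel estimates

Conditions (A-1)–(A-3) are in force from now on. The quantities $L$, $\hat I$ and $s$ are unchanged by a common shift of the residuals, and all our definitions are equivariant under linear changes of coordinates. We may therefore take $\alpha=0$, $\mu=0$ and $\Sigma=\mathrm{Id}$, so that $r_i=e_i+X_i^t\delta$.

Let $W=X^t\delta$, and let $Z$ be an independent standard normal variable. For a unit vector $u$, put $U=u^tX$ and
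$$\hat g_j(y)=\frac1n\sum_i(u^tX_i)^jk_h(y-r_i),\qquad g_j=E\hat g_j,\qquad j=0,1,2.$$
Thus $\hat g_0=\hat f$, and $g_0$ is the density of $e+W+hZ$. The first two derivatives of $\hat f$ with respect to $b$ in the direction $u$ are $\hat g_1'$ and $\hat g_2''$. Hence
$$u^tS=-\int\frac{\hat g_1\hat g_0'}{\hat g_0+\varepsilon},\qquad H(u):=-u^t(\nabla_b^2L)u=\int\frac{\hat g_0'\hat g_2'-\hat g_1'^2}{\hat g_0+\varepsilon}.\tag{6}$$
Let $\bar S$, $\bar H(u)$ and $\bar I$ be obtained by replacing each $\hat g_j$ by $g_j$.

Put $\rho=(p\log n/n)^{1/2}$. We use two standard results.

(a) Under (A-2), with probability at least $1-2e^{-t^2}$, the matrix with rows $X_1,\dots,X_m$ has all its singular values within $C(\sqrt p+t)$ of $\sqrt m$ [Vershynin (2018), Theorem 4.6.1]. In particular, $\|\hat\Sigma-\mathrm{Id}\|\le C\rho$ w.h.p.

(b) Suppose a class of sets has shatter coefficient $\mathscr S(2n)$ on $2n$ points. Then, with probability at least $1-8/n$, all its members $B$ satisfy
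$$|P_nB-PB|\le2\big\{(P_nB+PB)\,(\log\mathscr S(2n)+\log n)/n\big\}^{1/2},$$
where $P_n$ is the empirical measure [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1].

LEMMA 2. *W.h.p., for all $b$, $u$ and $h>0$, all $j\le2$ and all $l\le1$,*
$$\|\hat g_j^{(l)}-g_j^{(l)}\|_2\le C\rho(\log n)^{j/2}h^{-l-1/2},\qquad |\hat g_0-g_0|\le C\rho\{(\hat g_0+g_0)/h\}^{1/2}.$$

PROOF. Consider the sets $\{(x,e):u^tx\in B_1,\ e+x^t\delta\in B_2\}$, where $B_1$ and $B_2$ are intervals. They are intersections of four half-spaces in $R^{p+1}$, so $\log\mathscr S(2n)\le Cp\log n$.

Let $\chi_1$ and $\chi_2$ take values in $[0,1]$ and have intervals as upper level sets. The function
$$G_y=\chi_1(u^tx)\,\chi_2\big((y-e-x^t\delta)/h\big)$$
is an average of indicators of the sets above. By (b) and Jensen's inequality,
$$|(P_n-P)G_y|\le C\rho\{(P_n+P)G_y\}^{1/2}.$$
With $\chi_1=1$ and $\chi_2=k_1$, this is the second assertion. Squaring and integrating gives
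$$\int\{(P_n-P)G_y\}^2dy\le C\rho^2h\int\chi_2 .$$

The function $k_1$ and the positive and negative parts of $k_1'$ are possible choices of $\chi_2$. For $j=1,2$, the function $U^j1\{|U|\le T\}$ is $T^j$ times a sum or difference of two possible choices of $\chi_1$. This proves the first assertion for $j=0$. It also proves it for $j=1,2$ when $U$ is truncated at $T=C\sqrt{\log n}$.

It remains to bound the part removed by the truncation. By (a) and a union bound, w.h.p.
$$\sum_{i\in J}(u^tX_i)^2\le C_1(p+|J|\log n)$$
for all $u$ and all index sets $J$. Take $T^2=2C_1\log n$ and $J=\{i:|u^tX_i|>T\}$. The term $C_1|J|\log n$ is at most half the left side, so the left side is at most $2C_1p$. If $C_1$ is large, we also have $EU^21\{|U|>T\}\le C/n$. The removed part therefore has $L_2$ norm at most $C(p/n)\|k_h^{(l)}\|_2\le C\rho h^{-l-1/2}$. $\square$

Let $\|g\|_*^2=\int g^2/(g_0+\varepsilon)$ and $\omega=\rho/\sqrt{h\varepsilon}$. In the next lemma, either $(h,\varepsilon)$ is admissible at $b$, or $(h,\varepsilon)\in\mathscr H_n$ and $|\delta|\le1$. In both cases
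$$\omega/h\le C\Delta_n^{1/2}/(\sigma\log n),\qquad h\le C\sigma.\tag{7}$$

LEMMA 3. *W.h.p., for all such $(b,h,\varepsilon)$ and all $u$,*
$$\sup_y\frac{|\hat g_0-g_0|}{g_0+\varepsilon}\le C\omega,\qquad \|\hat g_j^{(l)}-g_j^{(l)}\|_*\le C\omega(\log n)^{j/2}h^{-l},\tag{8}$$
*and*
$$\sigma|S-\bar S|+\sigma|\hat I^{1/2}-\bar I^{1/2}|+|H(u)-\bar H(u)|\le C\Delta_n^{1/2}.\tag{9}$$

PROOF. By Lemma 2, the ratio $z=|\hat g_0-g_0|/(g_0+\varepsilon)$ satisfies $z^2\le C\omega^2(2+z)$. Since $\omega\to0$, this gives the first bound in (8). The second follows from $\|g\|_*\le\varepsilon^{-1/2}\|g\|_2$.

Let $E_y$ denote expectation conditional on $e+W+hZ=y$. Then
$$g_j/g_0=E_yU^j,\qquad g_j'/g_0=E_y\{U^j\phi(e)\}=-E_y\{U^jZ\}/h.\tag{10}$$
Hence $\|g_j\|_*\le C$ and $\|g_j'\|_*\le C\min(1,1/h)$, and also $\bar I\le I$.

Now replace the factors in (6) and in $\hat I$ one at a time, using (8) and the Cauchy–Schwarz inequality. This gives
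$$|S-\bar S|+|\hat I^{1/2}-\bar I^{1/2}|\le C\omega(\log n)^{1/2}/h,\qquad |H-\bar H|\le C\omega(1+h^{-1}\log n).$$
By (7), these imply (9). $\square$

The next two lemmas describe the population quantities, first near $\beta$ and then away from it.

LEMMA 4. *As $|\delta|+h+\varepsilon\to0$, we have $\bar H(u)\to I$ and $\bar I\to I$, uniformly in $u$ and over the laws of $X$ satisfying* (A-2).

PROOF. Let $\xi=W+hZ$ and $m_j=EU^j$, so that $(m_0,m_1,m_2)=(1,0,1)$. We have
$$E\big|E(U^j\mid e+\xi)-m_j\big|=\int\big|E(U^j-m_j)\{f(y-\xi)-f(y)\}\big|\,dy\le E|(U^j-m_j)\xi|\int|f'|,$$
which tends to zero. Since $EU^8\le C$, the convergence also holds in $L_2$.

Let $\chi$ be bounded and Lipschitz. The $L_2$ norm of $U^j\{\phi(e)-\chi(e+\xi)\}$ is at most $C\|\phi-\chi\|_{L_2(f)}+o(1)$. Such functions $\chi$ are dense in $L_2(f)$, so (10) gives
$$(g_j'/g_0)(e+\xi)-m_j\phi(e)\to0\quad\text{in }L_2.$$

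The weight $g_0/(g_0+\varepsilon)$, evaluated at $e+\xi$, tends to one in probability, because
$$\int\frac{\varepsilon g_0}{g_0+\varepsilon}\le\int\min(f,\varepsilon)+\|g_0-f\|_1\to0.$$
Thus $\bar H(u)\to(m_0m_2-m_1^2)I=I$, and likewise $\bar I\to I$. $\square$

We shall use twice the inequality
$$\int q'^2\ge(\max q)^3,\tag{11}$$
valid for any smooth density $q$. It follows from $2(\max q)^{3/2}\le\frac32\int q^{1/2}|q'|$.

From now on, $q_t$ is the density of $e+hZ+tW$. Let $e'$ and $W'$ be independent copies of $e$ and $W$, let $V=W-W'$, and let $\tilde f$ be the density of $e-e'+\sqrt2\,hZ$. Then $\int q_t^2=E\tilde f(tV)$. Define
$$Q(b,h):=-\frac d{dt}\int q_t^2\,\Big|_{t=1}=E\{-V\tilde f'(V)\}.\tag{12}$$

LEMMA 5. *Assume* (A-4), *and let $M=\max\{q_t(y):y\in R,\ 1/2\le t\le2\}$. Then*
$$\delta^t\bar S\ge\frac{Q(b,h)}{2(M+\varepsilon)}\ge0.\tag{13}$$
*If $f$ is unimodal, then $\tilde f$ is symmetric and unimodal, and this is also true for $h=0$. If $X$ is normal and $h\le C\sigma$, $\varepsilon\le C/\sigma$, then*
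$$\bar S=\bar I\delta,\qquad \bar I\ge c/\sigma^2,\qquad Q(b,h)\ge c|\delta|^2/\sigma^3.\tag{14}$$

PROOF. The convolution of a unimodal density with a log-concave one is unimodal [Ibragimov (1956)], and a normal variable is self-decomposable. By Theorem 1, the pair $(f*k_h,W)$ flattens in either case of (A-4). In particular $Q\ge0$.

The function $\Psi(x)=\Phi_\varepsilon(x)-x^2/\{2(M+\varepsilon)\}$ is convex on $[0,M]$. On that interval,
$$\Psi(x)=\Psi'(0)x+\int_0^M(x-z)_+\Psi''(z)\,dz.$$
So $\int\Psi(q_t)$ is nonincreasing for $t\in[1/2,2]$. Since $\delta^t\bar S=-(d/dt)\int\Phi_\varepsilon(q_t)$ at $t=1$, we obtain (13).

If $f$ is unimodal, apply Theorem 1 with a variable uniform on $\{0,1\}$ in place of $W$. It shows that $\{\tilde f(0)+\tilde f(t)\}/2$ is nonincreasing in $t\ge0$, which is the second assertion.

If $X$ is normal, Stein's identity gives $g_1=-(u^t\delta)g_0'$. Hence $\bar S=\bar I\delta$ and $Q=2|\delta|^2\int g_0'^2$. The variables $(e+W+hZ)/\sigma$ are tight, so $\max g_0\ge c/\sigma$. Now (14) follows from (11). $\square$

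## 8. Adaptiveness of the estimates

We first treat the score statistic at the true parameter. The bound must be uniform in the smoothing parameters, although $\phi$ is only square integrable.

LEMMA 6. $\ \sup_{\mathscr H_n}\big|S(\beta;h,\varepsilon)+n^{-1}\sum X_i\phi(e_i)\big|=o_P(\sqrt{p/n})$.

PROOF. At $b=\beta$ we have $S=-n^{-1}\sum X_i\hat\phi(e_i)$, and $\hat\phi$ depends only on the errors. Put
$$f_h=f*k_h,\qquad \phi_{h,\varepsilon}=k_h*\frac{f_h'}{f_h+\varepsilon}.$$

*Step 1: replacing $\hat\phi$ by $\phi_{h,\varepsilon}$.* By Jensen's inequality, (7) and (8), w.h.p.
$$\frac1n\sum_i(\hat\phi-\phi_{h,\varepsilon})^2(e_i)\le\int\Big(\frac{\hat f'}{\hat f+\varepsilon}-\frac{f_h'}{f_h+\varepsilon}\Big)^2\hat f\le\frac{C\omega^2}{h^2}\le\frac{C\Delta_n}{\log^2n}$$
throughout $\mathscr H_n$. Condition on errors for which this holds.

For a fixed $v\in R^n$, condition (A-2) gives $|\sum v_iX_i|\le C|v|\sqrt{p+t}$ with probability at least $1-e^{-t}$. Hence, on any grid of $n^C$ points of $\mathscr H_n$, w.h.p.
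$$\Big|\frac1n\sum_iX_i(\hat\phi-\phi_{h,\varepsilon})(e_i)\Big|\le\frac{C\Delta_n^{1/2}}{\log n}\sqrt{\frac{p+\log n}n}=o(\sqrt{p/n}).$$
On $\mathscr H_n$ we have $h,\varepsilon\ge c/n$. The derivatives of $\hat\phi$ and $\phi_{h,\varepsilon}$ with respect to $h$ and $\varepsilon$ are therefore bounded by a fixed power of $n$. So the bound extends from a sufficiently fine grid to all of $\mathscr H_n$.

*Step 2: replacing $\phi_{h,\varepsilon}$ by $\phi$.* Let $\mathscr G_n=\{\phi_{h,\varepsilon}-\phi:(h,\varepsilon)\in\mathscr H_n\}$. We claim that $\mathscr G_n$ can be covered by $Cz^{-3}$ brackets of $L_2(f)$ size $z$ for every $z\le1$, and that it has an envelope whose $L_2(f)$ norm $z_n$ tends to zero.

Fix $\varepsilon$. Give $x$ the $\sigma$-finite measure $(f+\varepsilon)\,dx$, and let $B$ be an independent Brownian motion. Then $x+B_{h^2}$ has density $f_h+\varepsilon$. Define
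$$M_h=\frac{f_h'}{f_h+\varepsilon}(x+B_{h^2}),\qquad h\ge0.$$
By the semigroup property of $k_h$, the process $M_h$ is a martingale as $h$ decreases. Its squared norm $v(h)=\int f_h'^2/(f_h+\varepsilon)$ is nonincreasing, at most $I$, and continuous for $h>0$. Averaging $M_h$ over $B$ gives $\phi_{h,\varepsilon}(x)$. Doob's inequality, which remains valid for $\sigma$-finite measures, and Jensen's inequality now give
$$\Big\|\sup_{h_1\le h\le h_2}|\phi_{h,\varepsilon}-\phi_{h_2,\varepsilon}|\Big\|_{L_2(f)}^2\le4\{v(h_1)-v(h_2)\}.\tag{15}$$
Changing $\varepsilon$ by a relative amount $z\le1/2$ changes $M_h$ by at most $2z\sup_h|M_h|$. This bound has norm at most $4z\sqrt I$.

To obtain the brackets, take $C/z$ values of $\varepsilon$ in geometric progression. For each of them, divide the range of $h$ into $C/z^2$ intervals on which $v$ varies by at most $z^2$.

For the envelope, let $\bar h=2K\bar\eta_n$. Lemma 4 gives $v(0)-v(\bar h)\to0$, and dominated convergence gives $f'/(f+\varepsilon)\to\phi$ in $L_2(f)$. Apply (15) on $[0,\bar h]$ to each of the $C/z$ values of $\varepsilon$. It follows that $\limsup z_n\le Cz$ for every $z$. This proves the claim.

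For a class with envelope $F$, the $L_2$ norm of the supremum of the empirical process is at most $C\int_0^{\|F\|}\{1+\log N_{[\,]}(z)\}^{1/2}dz$, where $N_{[\,]}$ is the $L_2$ bracketing number [van der Vaart and Wellner (1996), Theorems 2.14.2 and 2.14.5]. Apply this to each coordinate of $Xg(e)$, $g\in\mathscr G_n$, which has mean zero. We obtain
$$E\sup_{g\in\mathscr G_n}\Big|n^{-1/2}\sum_iX_ig(e_i)\Big|^2\le Cp\Big(\int_0^{z_n}\{1+\log(Cz^{-3})\}^{1/2}dz\Big)^2=o(p).\qquad\square$$

PROOF OF THEOREM 3. By Lemmas 3 and 4, there is $d\in(0,1]$ such that w.h.p.
$$\|\nabla_b^2L+I\cdot\mathrm{Id}\|\le I/10,\qquad|\hat I-I|\le I/10\tag{16}$$
whenever $|\delta|\le d$ and $(h,\varepsilon)\in\mathscr H_n$. Thus $L$ is strongly concave on this ball, and its maximizer over the ball is within $C|S(\beta;h,\varepsilon)|$ of $\beta$.

By Lemma 6, uniformly over $\mathscr H_n$,
$$S(\beta;h,\varepsilon)=I(\beta_n^*-\beta)+o_P(\sqrt{p/n}).$$
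Also $E|\beta_n^*-\beta|^2=p/(nI)$. So the maximizer $\hat\beta$ is within $O_P(\sqrt{p/n})$ of $\beta$. In particular it is an interior point, and hence stationary.

On the segment from $\beta$ to $\hat\beta$, Lemmas 3 and 4 give $\nabla_b^2L=-I\cdot\mathrm{Id}+o_P(1)$ uniformly. Therefore
$$0=S(\beta;h,\varepsilon)-I(\hat\beta-\beta)+o_P(\sqrt{p/n})$$
uniformly over $\mathscr H_n$, which is the assertion. $\square$

## 9. Uniqueness of the stationary point

Theorem 1 allows the population criterion to be constant along part of a ray, and sampling error could create stationary points there. We show that the standardization prevents this. Let $\tau(b)=\log s(b)$.

LEMMA 7. *Suppose that $a<2/(\kappa+3)$.*

(i) *W.h.p., $s(b)$ is well defined and smooth, and $c\sigma(b)\le s(b)\le C\sigma(b)$ for all $b$. These constants depend only on $f$, $a$ and $\kappa$.*

(ii) *W.h.p., $\|\nabla^2\tau\|\le C$ for $|\delta|\le1$. Also, $|\nabla\tau(\beta)|=O_P(\sqrt{p/n})$.*

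(iii) *Under* (A-4), *for each $d_1>0$ there is $c_1>0$ such that w.h.p. $-\delta^t\nabla\tau\ge c_1$ whenever $|\delta|\ge d_1$.*

PROOF. With bandwidth $h=s$, we have $R(b,s)=2\sqrt\pi\,s\int\hat g_0^2$. Its population version is
$$\bar R(b,s)=2\sqrt\pi\,s\int g_0^2=E\exp\Big\{-\frac{(e-e'+V)^2}{4s^2}\Big\}.$$
Since $\|g_j^{(l)}\|_2\le Cs^{-l-1/2}$, Lemma 2 shows that w.h.p., for all $b$ and $s$,
$$|R-\bar R|+s|\nabla_b(R-\bar R)|\le C\rho\sqrt{\log n}\to0.\tag{17}$$
Put $z_{ij}=(r_i-r_j)^2/(4s^2)$. The derivative of $R$ with respect to $\log s$ is
$$R_\tau=\frac1{n^2}\sum_{i,j}2z_{ij}e^{-z_{ij}}\le1,$$
and it is positive unless all the residuals are equal.

(i) By tightness, $\bar R(b,A\sigma)\to1$ as $A\to\infty$, uniformly in $b$. On the other hand, $EV^2=2|\delta|^2$ and $EV^4\le(2\kappa+6)|\delta|^4$. The Paley–Zygmund inequality gives
$$P(V^2>2t|\delta|^2)\ge2(1-t)^2/(\kappa+3),$$
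which exceeds $a$ for small $t$. Hence there are $a'\in(a,1)$ and $c>0$ such that $\bar R(b,c\sigma)\le1-a'$ for all sufficiently large $|\delta|$. For the remaining $\delta$, the same bound holds after decreasing $c$, because
$$\bar R(b,s)\le2\sqrt\pi\,s\max f.\tag{18}$$
Now (i) follows from (17) and the implicit function theorem. That theorem also gives $\nabla\tau=-\nabla_bR/R_\tau$.

(ii) Let $|\delta|\le1$ and $s=s(b)$. By (17), (18) and tightness, there is a constant $A$ such that
$$R(b,s\sqrt A)-R(b,s/\sqrt A)\ge1/2.$$
Since $e^{-z/A}-e^{-Az}\le1/4+Cze^{-z}$ for all $z\ge0$, it follows that $R_\tau\ge c$.

The first and second derivatives of $R$ with respect to $\log s$ and to $b$ in a direction $u$ are averages of bounded quantities multiplied by $\{u^t(X_i-X_j)\}^m$, with $m\le2$. They are bounded because $\|\hat\Sigma\|\le2$. Hence $\|\nabla^2\tau\|\le C$.

At $b=\beta$ and $s=s(\beta)$, we can write $\nabla_bR=n^{-1}\sum v_iX_i$. Here the $v_i$ depend only on the errors and satisfy $|v_i|\le C/s(\beta)$. Conditioning on the errors gives $|\nabla_bR|=O_P(\sqrt{p/n})$.

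(iii) We have $\delta^t\nabla_b\bar R=2\sqrt\pi\,sQ(b,s)$ and $0<R_\tau\le1$. By (17), it suffices to bound $sQ(b,s)$ away from zero when $|\delta|\ge d_1$ and $c\sigma\le s\le C\sigma$. For normal $X$ this follows from (14).

For unimodal $f$, the law of $e-e'$ is symmetric and unimodal by Lemma 5. It is therefore a mixture of uniform laws on intervals $[-\xi,\xi]$. With $k=k_{\sqrt2s}$ and $v>0$,
$$-\tilde f'(v)=E\,\frac{k(v-\xi)-k(v+\xi)}{2\xi}=k(v)\,E\Big\{e^{-\xi^2/4s^2}\,\frac{\sinh(v\xi/2s^2)}\xi\Big\}\ge\frac{c\,v\,k(v)}{s^2},$$
where we used $s\ge c$. By (12),
$$sQ(b,s)\ge cE\{(V/s)^2e^{-V^2/4s^2}\}.$$
The ratio $|\delta|/s$ is bounded above and below, and $V/|\delta|$ has variance 2 and a bounded fourth moment. So the right side is bounded away from zero. $\square$

Let $\partial=h\,\partial_h-\varepsilon\,\partial_\varepsilon$. This is the derivative of the smoothing parameters in (3) with respect to $\tau$. Since $h\,\partial_h\hat f=h^2\hat f''$, we have
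$$\partial L=-w,\qquad w:=h^2\hat I+\varepsilon\int\log(1+\hat f/\varepsilon).$$

LEMMA 8. (i) $w\ge c\min\{1,(h\varepsilon)^{2/3}\}$.

(ii) *W.h.p., uniformly for $|\delta|\le1$ and $(h,\varepsilon)\in\mathscr H_n$, we have $w=o(1)$ and $|\partial w|+|\nabla_bw|\le C$.*

PROOF. (i) Let $M=\max\hat f$. By (11) and the inequality $\log(1+x)\ge x/(1+x)$,
$$w\ge\frac{h^2M^3+\varepsilon}{M+\varepsilon}.$$
If $M\le\varepsilon$, this is at least $1/2$. Otherwise it is at least $(h^2M^2+\varepsilon/M)/2\ge c(h\varepsilon)^{2/3}$.

(ii) Lemma 3 gives $h^2\hat I\le Ch^2\to0$. Since $\varepsilon\log(1+x/\varepsilon)\le\min(x,\sqrt{\varepsilon x})$, the second term of $w$ is at most
$$\sqrt{2A\varepsilon}+1-\int_{-A}^A\hat f$$
for every $A$. By (8) and the tightness of the densities $g_0$, it tends to zero.

Since $\hat f$ is a mixture of normal densities with variance $h^2$, Jensen's inequality gives
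$$\int\frac{(h\hat f')^2}{\hat f}\le1,\qquad\int\frac{(h\hat f')^4}{\hat f^3}\le3,\qquad\int\frac{(h^2\hat f'')^2}{\hat f}\le2.$$
In particular $w\le2$. Suppose $\hat f$ is perturbed in a direction $g$ with $\int g=0$, while $h$ and $\varepsilon$ are held fixed. After partial integration, the derivative of $w$ is
$$\int g\,\Big\{\frac{h^2\hat f'^2}{(\hat f+\varepsilon)^2}-\frac{2h^2\hat f''+\hat f}{\hat f+\varepsilon}\Big\}.$$
By the bounds above, its absolute value is at most $C\{\int g^2/(\hat f+\varepsilon)\}^{1/2}$.

Taking $g=\hat g_1'$ and using (8) and (10), we get $|\nabla_bw|\le C$. Taking $g=h^2\hat f''$ bounds the part of $\partial w$ that comes from $\hat f$. The explicit dependence of $w$ on $h$ and $\varepsilon$ contributes at most $3w$ in absolute value. $\square$

PROOF OF THEOREM 2. Consider Model II, and evaluate all quantities at $h=\eta s(b)$ and $\varepsilon=\varepsilon_n/s(b)$. This pair is admissible by Lemma 7(i). The chain rule gives
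$$\nabla\ell_\eta=S-(w+\lambda_n)\nabla\tau,\tag{19}$$
$$\nabla^2\ell_\eta=\nabla_b^2L-\nabla_bw\,\nabla\tau^t-\nabla\tau\,\nabla_bw^t-(\partial w)\nabla\tau\nabla\tau^t-(w+\lambda_n)\nabla^2\tau.$$

By Lemma 7(ii), $|\nabla\tau|\le C|\delta|+o_P(1)$ for $|\delta|\le1$. By (16) and Lemma 8(ii), we can therefore fix $d_1\in(0,d]$ such that w.h.p.
$$\nabla^2\ell_\eta\le-(I/2)\,\mathrm{Id}\quad\text{for }|\delta|\le d_1\text{ and all }\eta.$$
This ball contains at most one stationary point.

Now let $|\delta|\ge d_1$. By (9) and (13), $\delta^tS\ge-C\Delta_n^{1/2}$. Lemmas 7(iii) and 8(i) then give
$$\delta^t\nabla\ell_\eta\ge-C\Delta_n^{1/2}+c_1\{c(\eta_n\varepsilon_n)^{2/3}+\lambda_n\}.$$
By (A-5), this is positive for large $n$. So outside the ball, and on its boundary, $\ell_\eta$ increases strictly as $b$ moves toward $\beta$. There is no stationary point there. The maximizer $\hat b$ over the ball is interior, and it is the global maximizer and the only stationary point.

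To prove efficiency, let $(h,\varepsilon)$ be the smoothing parameters at $\hat b$, and let $\hat\beta=\hat\beta(h,\varepsilon)$. By (16), (19) and Lemmas 7(ii) and 8(ii),
$$|\hat b-\hat\beta|\le C|S(\hat b;h,\varepsilon)|=C(w+\lambda_n)|\nabla\tau(\hat b)|\le o_P(1)\big\{|\hat b-\hat\beta|+O_P(\sqrt{p/n})\big\},$$
uniformly in $\eta$. Theorem 3 completes the proof for Model II.

For Model I, introduce independent random signs $X_i$. The variables $e_i^\circ=X_ie_i$ have density $f$ and are independent of the signs. Thus $X_iY_i=X_i\theta+e_i^\circ$ is an instance of Model II with $p=\kappa=1$.

Passing from its $n$ residuals to the $2n$ residuals $\pm(Y_i-b)$ replaces $\hat g_j(y)$ by
$$\{\hat g_j(y)+(-1)^j\hat g_j(-y)\}/2.$$
This operation leaves $g_j$ unchanged, so (6) and Lemmas 2–5 remain valid. At $b=\theta$, the function $\hat\phi$ is odd and depends only on the $e_i^\circ$. Hence $S=-n^{-1}\sum X_i\hat\phi(e_i^\circ)$, and $\nabla_bR$ again has the form used in Lemma 7(ii). The proofs of Lemmas 6–8 and of the theorems therefore apply as written. Finally, $X_i\phi(e_i^\circ)=\phi(e_i)$. $\square$

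*Verification of the Example.* Fix $\delta\in\{1/2,1,3/2\}$, and let $q=\{f+f(\cdot-\delta)\}/2$. By Lemma 7(i), $s(b)$ is bounded above and below, so $h$, $\varepsilon$ and $\lambda_n\log s(b)$ all tend to zero. By Lemma 2, $\hat f\to q$ uniformly. Outside a fixed bounded interval, $\hat f(y)\le e^{-|y|}$. Also $|\Phi_\varepsilon(x)|\le C\sqrt x$ for bounded $x$. Dominated convergence gives
$$\ell_\eta(b)\to_P\int q\log q-1,$$
uniformly in $\eta$. The difference $\int q\log q-\int f_0\log f_0$ equals $-2\log2$ at $\delta=1/2$ and at $\delta=3/2$. It equals $-\frac32\log2$ at $\delta=1$. So w.h.p. there is a local maximum with $1/2<\delta<3/2$.

## 10. Convergence of the iteration

The iteration (4) uses $S$ alone, without the second term of (19). Under (A-6) that term is not needed.

LEMMA 9. *Assume* (A-4) *and* (A-6). *There is $c_0\in(0,1]$ such that w.h.p. $\delta^tS(b;h,\varepsilon)\ge c_0$ whenever $|\delta|\ge d/4$ and $(h,\varepsilon)$ is admissible at $b$.*

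PROOF. By (9), it suffices to bound $\delta^t\bar S$ away from zero for large $n$. For normal $X$ this follows from (14).

Let $f$ be unimodal. In (13) we have $M\le\min(\max f,\,2K/|\delta|)\le C/\sigma$ and $\varepsilon\le C/\sigma$. Hence $\delta^t\bar S\ge c\,\sigma Q(b,h)$.

Let $\pi$ be the density of $W/|\delta|$. By Chebyshev's inequality it gives mass at least $3/4$ to $[-2,2]$, so $\int\pi^2\ge1/8$. The density of $V/|\delta|$ equals $\int\pi^2$ at zero, and by (A-6) it has Lipschitz constant at most $K^2$. Thus the density of $V$ is at least $1/(16|\delta|)$ on $[-A,A]$, where $A=|\delta|/(16K^2)$. Since $-v\tilde f'(v)\ge0$, formula (12) gives
$$\delta^t\bar S\ge c\int_{-A}^A\{-v\tilde f'(v)\}\,dv=c\int_{-A}^A\{\tilde f(v)-\tilde f(A)\}\,dv.$$

We show that the last integral cannot tend to zero along any admissible sequence with $n\to\infty$. Passing to a subsequence, we may assume that $|\delta|$ has a finite limit or tends to infinity.

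In the first case $h\to0$, and $\tilde f$ converges uniformly to the density of $e-e'$. That density is continuous and unimodal, and it has a strict maximum at zero by the Cauchy–Schwarz inequality. Since $A$ has a positive limit, so does the integral.

In the second case the variable $\xi=e-e'+\sqrt2hZ$ satisfies $\xi/A\to_P0$. By unimodality, $A\tilde f(A)\le P(|\xi|>A/2)\to0$. So the integral tends to one. $\square$

PROOF OF THEOREM 4. (i) By Lemma 9, an admissible root has $|\delta|<d/4$. Theorem 3 then identifies it as $\hat\beta(h,\varepsilon)$.

(ii) By (1) and the inequalities of Bessel and Jensen,
$$S^t\hat\Sigma^{-1}S\le\frac1n\sum_i\hat\phi(r_i)^2\le\hat I.$$
By Lemma 3, $\hat I\le2I$ w.h.p. Let $\delta_m=\beta-b_m$. As long as $|\delta_m|\ge d/4$, Lemma 9 and $\gamma\le c_0$ give
$$|\delta_{m+1}|_{\hat\Sigma}^2\le|\delta_m|_{\hat\Sigma}^2-\frac\gamma{\hat I}\,(2\delta_m^tS-\gamma)\le|\delta_m|_{\hat\Sigma}^2-\frac{\gamma c_0}{2I}.$$
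So the iteration enters the ball $|\delta|<d/4$ within $C|\delta_0|^2/\gamma$ steps.

Suppose now that $|\delta_m|\le d$, and let $\hat\beta=\hat\beta(h_m,\epsilon_m)$. By (16),
$$\hat\Sigma^{-1}S/\hat I=A_m(\hat\beta-b_m)$$
for a matrix $A_m$ with $\|A_m-\mathrm{Id}\|\le1/2$. Therefore
$$b_{m+1}-\beta_n^*=(\mathrm{Id}-\gamma A_m)(b_m-\beta_n^*)+\gamma A_m(\hat\beta-\beta_n^*),$$
and
$$|b_{m+1}-\beta_n^*|\le(1-\gamma/2)|b_m-\beta_n^*|+3\gamma\zeta_n/2.$$
Both $\zeta_n$ and $|\beta_n^*-\beta|$ tend to zero in probability. So once the iteration has entered the ball of radius $d/4$, it stays in the ball of radius $d$. After $2\gamma^{-1}\log n$ further steps, it is within $3\zeta_n+1/n$ of $\beta_n^*$ and remains there.

(iii) By (9) and (14), at $b_0$ we have
$$S=\bar I\delta_0+O(\Delta_n^{1/2}/\sigma),\qquad\hat I=\bar I\{1+O(\Delta_n^{1/2})\},\qquad\bar I\ge c/\sigma^2.$$
Hence $S/\hat I=\delta_0+O(\Delta_n^{1/2}\sigma)$. Since $\|\hat\Sigma^{-1}-\mathrm{Id}\|\le C\rho\le C\Delta_n^{1/2}$, it follows that $|\delta_1|\le C\Delta_n^{1/2}\sigma(b_0)$. $\square$
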